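\documentclass[10pt]{elsarticle}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Hcal}{\mathcal{H}}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]

\begin{document}

\begin{frontmatter}

\title{Close Zeros of the Spectrogram of White Noise\\with Hermite Windows: a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of a theorem of Bellourak, Meignen, Polisano and Nahon: for the spectrogram of complex white noise with the Hermite window of order $n\ge 0$, the pair correlation function of the zeros tends at the origin to $n(n+1)(n^2+n+1)/(2n^2+2n+1)^2$. We work in the Hilbert space spanned by the Hermite coefficients of the noise, where imposing a first zero erases one coefficient and imposing a second zero is a projection along a single vector. No covariance matrix, Laguerre polynomial or tail estimate is needed. For $n\ge 1$, the same argument gives the limit for each pair of charges. Finally, for a Schwartz window and two points merging along the frequency axis, it shows that the two-point intensity tends to zero if and only if the window is a generalized Gaussian.
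\end{abstract}

\end{frontmatter}

\section{Introduction}

The zeros of the spectrogram became a tool of time-frequency analysis with the work of Flandrin \cite{flandrin}, who used their even spacing in noise to locate signals. For complex white noise and a Gaussian window, these zeros are those of the planar Gaussian analytic function \cite{bardenet}. Their repulsion is then total, in the sense that the pair correlation function vanishes at the origin \cite{hough}.

With the Hermite window of order $n\ge 1$, the underlying random function is only polyanalytic, and its zeros carry charges of both signs. Haimi, Koliander and Romero \cite{hkr} computed their first intensity, and Abreu and Shirai \cite{abreushirai} studied the correlations between the zero sets of two different orders. For a single order, Bellourak, Meignen, Polisano and Nahon \cite[Proposition 5.2]{bmpn} recently proved that the pair correlation function $g_n^{[2]}$ satisfies
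\begin{equation}
\label{eq:main}
\lim_{r\to 0} g_n^{[2]}(r)=l_n:=\frac{n(n+1)(n^2+n+1)}{(2n^2+2n+1)^2},\qquad n\ge 0.
\end{equation}
To our knowledge, theirs is the only existing proof for general $n$. It derives from the Laguerre kernel the $4\times 4$ conditional covariance matrix of the gradients at two zeros, expands its ten distinct entries to second order in $r$, and then takes a limit in distribution.

The case $n=1$ goes back to Baber \cite{baber}. It was proved again by Haimi, Odelius and Romero \cite[Sections 4 and 5]{hor}, whose argument is the closest to ours. Following Ladgham and Lachi\`eze-Rey \cite{llr}, they expand the sample paths by Taylor's formula, so that the Jacobians at two close zeros appear as opposite to first order. They control the conditioned remainders with the Dudley and Borell--TIS inequalities, and obtain the limiting conditional law from an explicit $5\times 5$ covariance matrix. Related asymptotics for the critical points of stationary fields are found in \cite{bcw,azaisdelmas}.

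The purpose of this article is to prove \eqref{eq:main} for all $n$ with neither the matrix computations nor the estimates on sample paths. We keep the Taylor mechanism of \cite{llr,hor}, the classical use of a difference quotient near the diagonal (see for instance \cite{anconaletendre}), and the idea of \cite[Section 5.1]{bmpn} of reading derivatives at the origin on the Hermite coefficients of the noise. The simplification comes from two observations. First, a zero at the origin just erases the $n$-th coefficient, which leaves one scalar condition. Second, if the expansion is made in mean square before conditioning, this condition acts as a projection along one vector. Such a projection has an obvious limit and cannot enlarge a remainder. The constant $l_n$ is then read on the four neighbors of the erased coefficient. No result of \cite{bmpn} or \cite{hor} is used.

Section \ref{sec:background} fixes the model and recalls elementary facts on Gaussian variables. Section \ref{sec:expansion} gives the expansion at the origin. Section \ref{sec:intensities} contains the proof of \eqref{eq:main}, followed by two by-products on charges and on other windows. The proofs of these by-products and of stationarity are gathered in the appendix.

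\section{Background}\label{sec:background}

\subsection{The Spectrogram of White Noise}

Let $(h_k)_{k\ge 0}$ be the orthonormal Hermite basis of $L^2(\R)$, with $h_0(t)=2^{1/4}e^{-\pi t^2}$. Complex white noise is the random tempered distribution $\xi=\sum_k\xi_kh_k$, where the $\xi_k$ are independent with law $\mathcal{CN}(0,1)$. Its short-time Fourier transform with a Schwartz window $g$ is
\[
V_g\xi(u,v)=\langle \xi,M_vT_ug\rangle,\qquad M_vT_ug(t)=e^{2i\pi vt}g(t-u).
\]
Writing $z=x+iy$, the spectrogram with window $h_n$ has the standard representation $|V_{h_n}\xi(x/\sqrt\pi,-y/\sqrt\pi)|^2=e^{-|z|^2}|f_n(z)|^2$, where \cite{hkr,abreushirai}
\begin{equation}
\label{eq:fn}
f_0(z)=\sum_{k\ge 0}\xi_k\frac{z^k}{\sqrt{k!}},\qquad f_n=\frac{1}{\sqrt{n!}}(\partial_z-\bar z)^nf_0.
\end{equation}
We thus study the zeros of $f_n$.

\subsection{The Gaussian Hilbert Space of the Noise}\label{sec:hilbert}

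We write $\|X\|=(\E|X|^2)^{1/2}$, and denote by $\Hcal$ the closed complex linear span of the $\xi_k$ in $L^2(\Omega)$. The elements of $\Hcal$ are jointly Gaussian and circularly symmetric. Hence orthogonal subspaces of $\Hcal$ are independent, and a nonzero $X\in\Hcal$ has density $1/(\pi\|X\|^2)$ at $0$. By this independence, conditioning on $X_1=\dots=X_k=0$ amounts to replacing every element of $\Hcal$ by its orthogonal projection onto $\{X_1,\dots,X_k\}^\perp$. This is the usual \emph{Gaussian regression} \cite[Chapter 1]{aw}.

We denote by $X\wedge Y=\Im(\overline XY)$ the determinant of two vectors of $\C=\R^2$. For $X,Y\in\Hcal$, the identity $\E|X|^4=2\|X\|^4$ and the Cauchy--Schwarz inequality give
\begin{equation}
\label{eq:continuity}
\|X\wedge Y\|\le\sqrt2\,\|X\|\,\|Y\|,
\end{equation}
so the real-bilinear map $\wedge$ is continuous from $\Hcal\times\Hcal$ to $L^2(\Omega)$. If $X\perp Y$, then $X$ and $Y$ are independent and the law of $\overline XY$ is rotation invariant. In that case $X\wedge Y$ has a symmetric law and
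\begin{equation}
\label{eq:half}
\|X\wedge Y\|^2=\tfrac12\|X\|^2\|Y\|^2.
\end{equation}

\subsection{Intensities, Charges and Stationarity}

The Jacobian of $f_n$ is $J_{f_n}=\partial_xf_n\wedge\partial_yf_n$, and its sign at a zero is the \emph{charge} of that zero. As in \cite{bmpn}, the $k$-point intensity is defined by the Kac--Rice expression \cite[Chapter 6]{aw}
\begin{equation}
\label{eq:KR}
\rho_n^{[k]}(z_1,\dots,z_k)=p(0)\;\E\Big[\prod_{j=1}^k|J_{f_n}(z_j)|\;\Big|\;f_n(z_1)=\dots=f_n(z_k)=0\Big],
\end{equation}
whenever the Gaussian vector $(f_n(z_1),\dots,f_n(z_k))$ has a density $p$. The intensities of zeros with prescribed charges $\epsilon_j=\pm$, denoted by $\rho_n^{[1],\epsilon_1}$ and $\rho_n^{[2],\epsilon_1\epsilon_2}$, are obtained by replacing $|J_{f_n}(z_j)|$ with the positive part $(\epsilon_jJ_{f_n}(z_j))_+$.

\begin{proposition}
\label{prop:stationarity}
These intensities do not change when a common rotation or translation is applied to the points $z_j$.
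\end{proposition}
This is well known \cite{hkr,bmpn}, and we include the verification in Appendix \ref{app:stationarity}. The 1-point intensities are therefore constants, and the pair correlation functions depend only on the distance $r>0$:
\[
g_n^{[2]}(r)=\frac{\rho_n^{[2]}(0,r)}{(\rho_n^{[1]})^2},\qquad
g_n^{[2],\epsilon_1\epsilon_2}(r)=\frac{\rho_n^{[2],\epsilon_1\epsilon_2}(0,r)}{\rho_n^{[1],\epsilon_1}\rho_n^{[1],\epsilon_2}},
\]
the second one being considered for $n\ge 1$.

\section{Expansion of the Polyanalytic Noise at the Origin}\label{sec:expansion}

Since $\partial_z$ commutes with multiplication by $\bar z$, the binomial formula turns \eqref{eq:fn} into
\begin{equation}
\label{eq:series}
f_n(z)=\sum_{q=0}^n\sum_{m\ge 0}\binom nq\frac{\sqrt{(n+m-q)!}}{m!\,\sqrt{n!}}\;\xi_{n+m-q}\,z^m(-\bar z)^q.
\end{equation}
The numerical coefficients decay faster than any geometric sequence in $m$. The series and its termwise derivatives thus converge locally uniformly, both almost surely and in $\Hcal$. \emph{From now on, every $O(\cdot)$ refers to the norm of $\Hcal$.}

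We have $f_n(0)=\xi_n$. Let $F(z)$ be the projection of $f_n(z)$ onto $\xi_n^\perp$, which is \eqref{eq:series} with the terms $m=q$ erased. Keeping the terms with $m+q\le 2$, we get for real $r\to 0$
\begin{equation}
\label{eq:taylor}
\begin{gathered}
F(r)=rA+r^2C+O(r^3),\\
\partial_xF(r)=A+2rC+O(r^2),\qquad \partial_yF(r)=B+O(r),
\end{gathered}
\end{equation}
where, with the convention $\xi_{-1}=\xi_{-2}=0$,
\begin{gather*}
A=\sqrt{n+1}\,\xi_{n+1}-\sqrt n\,\xi_{n-1},\qquad
B=i\big(\sqrt{n+1}\,\xi_{n+1}+\sqrt n\,\xi_{n-1}\big),\\
C=\tfrac12\sqrt{(n+1)(n+2)}\,\xi_{n+2}+\tfrac12\sqrt{n(n-1)}\,\xi_{n-2}.
\end{gather*}
As the $\xi_k$ are orthonormal, $C$ is orthogonal to $A$ and $B$, and
\begin{equation}
\label{eq:norms}
\|A\|^2=\|B\|^2=2n+1,\qquad \E[B\overline A]=i,\qquad \|C\|^2=\frac{n^2+n+1}{2}.
\end{equation}

\section{Computation of the Intensities at the Origin}\label{sec:intensities}

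\subsection{The First Intensity}

We begin with the normalizing constant, which is due to \cite[Theorem 1.8]{hkr} and which we recompute along the lines of \cite[Section 5.1]{bmpn}. The condition $f_n(0)=0$ replaces $f_n$ by $F$, whose Jacobian at $0$ is
\[
A\wedge B=(n+1)|\xi_{n+1}|^2-n|\xi_{n-1}|^2.
\]
The variables $|\xi_k|^2$, $k\ge 0$, are independent standard exponentials, and $\E(a|\xi_k|^2-s)_+=ae^{-s/a}$ for $a>0$ and $s\ge 0$. Therefore
\[
\E(A\wedge B)_+=(n+1)\,\E\big[e^{-n|\xi_{n-1}|^2/(n+1)}\big]=\frac{(n+1)^2}{2n+1}.
\]
Subtracting $\E[A\wedge B]=1$ gives the mean of the negative part. Since $\xi_n$ has density $1/\pi$ at $0$,
\begin{equation}
\label{eq:rho1}
\rho_n^{[1],+}=\frac{(n+1)^2}{\pi(2n+1)},\quad
\rho_n^{[1],-}=\frac{n^2}{\pi(2n+1)},\quad
\rho_n^{[1]}=\frac{2n^2+2n+1}{\pi(2n+1)}.
\end{equation}

\subsection{The Limit of the 2-point Intensity}

\begin{theorem}[{\cite[Proposition 5.2]{bmpn}}]
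\label{thm:main}
For every $n\ge 0$,
\[
\lim_{r\to 0}g_n^{[2]}(r)=\frac{n(n+1)(n^2+n+1)}{(2n^2+2n+1)^2}.
\]
In particular, the limit is strictly positive for $n\ge 1$.
\end{theorem}

\begin{proof}
Put $A_r=F(r)/r=A+rC+O(r^2)$ and $A_0=A$. As $A\neq0$, we have $A_r\ne0$ for small $r\ge 0$. The orthogonal projection onto $A_r^\perp$,
\[
P_rY=Y-\frac{\E[Y\overline{A_r}]}{\|A_r\|^2}\,A_r,
\]
satisfies $\|P_rY\|\le\|Y\|$, and $P_rY\to P_0Y$ as $r\to0$, for every $Y\in\Hcal$.

The variable $f_n(r)$ is the sum of a multiple of $f_n(0)$ and of $rA_r$, which is orthogonal to $f_n(0)$. Hence the pair $(f_n(0),f_n(r))$ has density $1/(\pi^2r^2\|A_r\|^2)$ at the origin, and conditioning on its vanishing replaces $f_n$ by $P_rF$. Formula \eqref{eq:KR} becomes
\begin{equation}
\label{eq:rho2}
\rho_n^{[2]}(0,r)=\frac{\E|J_0J_r|}{\pi^2r^2\|A_r\|^2},\qquad
J_s=P_r\partial_xF(s)\wedge P_r\partial_yF(s)\quad(s=0,r).
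\end{equation}

By \eqref{eq:taylor},
\[
\partial_xF(0)=A_r-rC+O(r^2),\qquad \partial_xF(r)=A_r+rC+O(r^2).
\]
Since $P_r$ annihilates $A_r$ and does not enlarge the remainders, we have in $\Hcal$
\[
\frac{P_r\partial_xF(0)}{r}\to-P_0C,\qquad \frac{P_r\partial_xF(r)}{r}\to P_0C,
\]
while $P_r\partial_yF(0)$ and $P_r\partial_yF(r)$ both tend to $P_0B$. By \eqref{eq:continuity}, with $W=P_0C\wedge P_0B$,
\begin{equation}
\label{eq:jacobians}
J_0/r\to-W\quad\text{and}\quad J_r/r\to W\qquad\text{in }L^2(\Omega).
\end{equation}
Their product then converges in $L^1(\Omega)$, so that
\begin{equation}
\label{eq:limit}
\lim_{r\to0}\rho_n^{[2]}(0,r)=\frac{\|W\|^2}{\pi^2\|A\|^2}.
\end{equation}

Now $C$ is orthogonal to $A$ and $B$, so $P_0C=C$ is orthogonal to $P_0B$. By \eqref{eq:norms}, $\|P_0B\|^2=2n+1-\frac1{2n+1}=\frac{4n(n+1)}{2n+1}$. Using \eqref{eq:half}, the limit \eqref{eq:limit} equals
\begin{equation}
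\label{eq:value}
\frac{\|C\|^2\,\|P_0B\|^2}{2\pi^2\|A\|^2}=\frac{n(n+1)(n^2+n+1)}{\pi^2(2n+1)^2}.
\end{equation}
It remains to divide by $(\rho_n^{[1]})^2$, given in \eqref{eq:rho1}.
\end{proof}

The limit can also be written $l_n=\frac14\big(1-(2n^2+2n+1)^{-2}\big)$, so it increases strictly to $\frac14$, as noted in \cite{bmpn}. For $n=1$, \eqref{eq:value} is the constant $2/(3\pi^2)$ of \cite{baber}, and $l_1=6/25$ is the repulsion factor of \cite{hor}.

\subsection{On the Charges of Two Close Zeros}

The opposite signs in \eqref{eq:jacobians} mean that the whole limit is carried by pairs of opposite charges.

\begin{proposition}
\label{prop:charges}
For every $n\ge1$, as $r\to0$,
\[
g_n^{[2],++}(r)\to0,\qquad g_n^{[2],--}(r)\to0,\qquad g_n^{[2],+-}(r)\to\frac{n^2+n+1}{2n(n+1)}.
\]
\end{proposition}
See Appendix \ref{app:charges} for the proof. The stronger repulsion of equal charges was observed numerically in \cite[Section 5.5]{bmpn}. For $n=1$, the value $3/4$ and finer estimates for equal charges are given in \cite[Theorem 1.1]{hor}.

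\subsection{On Other Windows}

The particular form of $A$, $B$ and $C$ was needed only to evaluate \eqref{eq:limit}. This formula therefore also tells which windows produce a total repulsion along the frequency axis.

\begin{proposition}
\label{prop:windows}
Let $g$ be a Schwartz function of unit $L^2$ norm. The Kac--Rice 2-point intensity of $V_g\xi$ at $(0,0)$ and $(0,r)$ has a finite limit as $r\to0$. This limit is zero if and only if $g$ is a generalized Gaussian, that is, $g(t)=e^{\alpha t^2+\beta t+\gamma}$ with $\alpha,\beta,\gamma\in\C$ and $\Re\alpha<0$.
\end{proposition}
See Appendix \ref{app:windows} for the proof.

\section{Conclusion}

We obtained the limit at the origin of the pair correlation function of Hermite zeros from a second-order expansion and one orthogonal projection. Each factor of the numerator of $l_n$ has its own origin. The factor $n^2+n+1$ comes from the conditional variance of the second derivative along the segment joining the two zeros. The factor $n(n+1)$ comes from that of the first derivative across this segment, and it vanishes for $n=0$ because the Cauchy--Riemann equation then forces $B=iA$.

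\section{Appendix}

\subsection{Proof of Proposition \ref{prop:stationarity}}
\label{app:stationarity}

Let $|\omega|=1$ and $w\in\C$. Put $\mu(z)=e^{-\omega z\bar w-|w|^2/2}$ and $S\phi(z)=\mu(z)\phi(\omega z+w)$. From $\E[f_0(z)\overline{f_0(\zeta)}]=e^{z\bar\zeta}$ we get
\[
\E\big[Sf_0(z)\overline{Sf_0(\zeta)}\big]=\mu(z)\overline{\mu(\zeta)}\,e^{(\omega z+w)\overline{(\omega\zeta+w)}}=e^{z\bar\zeta},
\]
so $Sf_0$ has the law of $f_0$. The chain rule gives $(\partial_z-\bar z)S=\omega S(\partial_z-\bar z)$, and hence $\omega^nSf_n$ has the law of $f_n$.

We may thus evaluate \eqref{eq:KR} with $\omega^nSf_n$ in place of $f_n$. The conditions become $f_n(\omega z_j+w)=0$. Under them, the Jacobian at $z_j$ is $|\mu(z_j)|^2J_{f_n}(\omega z_j+w)$. The density at the origin is that of $(f_n(\omega z_j+w))_j$ divided by $\prod_j|\mu(z_j)|^2$. These positive factors cancel and leave the charges unchanged. \qed

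\subsection{Proof of Proposition \ref{prop:charges}}
\label{app:charges}

Replace $|J_0J_r|$ by $(\epsilon_1J_0)_+(\epsilon_2J_r)_+$ in \eqref{eq:rho2}. Taking the positive part is continuous in $L^2(\Omega)$, so \eqref{eq:jacobians} gives
\[
\lim_{r\to0}\rho_n^{[2],\epsilon_1\epsilon_2}(0,r)=\frac{\E[(-\epsilon_1W)_+(\epsilon_2W)_+]}{\pi^2\|A\|^2}.
\]
This is zero when $\epsilon_1=\epsilon_2$. Otherwise it is half of \eqref{eq:value}, because $W$ has a symmetric law. We conclude by dividing by the intensities \eqref{eq:rho1}. \qed

\subsection{Proof of Proposition \ref{prop:windows}}
\label{app:windows}

Put $f(x+iy)=V_g\xi(y,x)$. Exchanging the coordinates does not affect the modulus of the Jacobian. The map $\phi\mapsto\langle\xi,\phi\rangle$ extends to an antilinear isometry from $L^2(\R)$ to $\Hcal$. Since $g$ is a Schwartz function, $f$ is smooth with values in $\Hcal$, and $f(0)$, $\partial_xf(0)$, $\partial_x^2f(0)$, $\partial_yf(0)$ are the respective images of
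\[
g,\qquad 2i\pi tg,\qquad -4\pi^2t^2g,\qquad -g'.
\]

Let $F(z)$ be the projection of $f(z)$ onto $f(0)^\perp$. Taylor's formula gives \eqref{eq:taylor} with $A=\partial_xF(0)$, $B=\partial_yF(0)$ and $C=\frac12\partial_x^2F(0)$. The functions $g$, $tg$, $t^2g$ are linearly independent, so $A\ne0$ and $P_0C\ne0$. The derivation of \eqref{eq:limit} used only \eqref{eq:taylor}, $A\ne0$ and $\|f(0)\|=1$. The limit therefore exists, and it vanishes exactly when $W=P_0C\wedge P_0B=0$.

Write $P_0B=\lambda P_0C+Y$ with $\lambda\in\C$ and $Y\perp P_0C$. Then $W=(\Im\lambda)|P_0C|^2+P_0C\wedge Y$. The two terms are orthogonal in $L^2(\Omega)$, as one sees by changing $Y$ into $-Y$, so that
\[
\|W\|^2=2(\Im\lambda)^2\|P_0C\|^4+\tfrac12\|P_0C\|^2\|Y\|^2.
\]
Thus $W=0$ if and only if $P_0B=\lambda P_0C$ with $\lambda$ real. In terms of $g$, this means that $g'=(2\pi^2\lambda t^2+2\alpha t+\beta)g$ for some $\lambda\in\R$ and $\alpha,\beta\in\C$, that is,
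\[
g(t)=\exp\big(\tfrac23\pi^2\lambda t^3+\alpha t^2+\beta t+\gamma\big),\qquad\gamma\in\C.
\]
As $\lambda$ is real, such a function belongs to $L^2(\R)$ if and only if $\lambda=0$ and $\Re\alpha<0$. \qed

\end{document}
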